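\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf The rate of penalization for Dynkin games\\ under constrained $g$-expectation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Dynkin game under the $g$-expectation with constraint $Z\in\Gamma$ is approximated by
the games with generators $g+m\,\mathrm{dist}(\cdot,\Gamma)$. We find how fast their values
converge when the rewards are ordered, bounded Lipschitz functions of time and of a
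$d$-dimensional Brownian motion, $g$ is deterministic and Lipschitz, and $\Gamma$ is compact
and convex with $0$ in its interior. For $d\ge2$ the worst-case error has the order of the
solution of $\eta=\rho(1/(m\eta))$, where $\rho$ is the modulus of smoothness of the support
function of $\Gamma$. This is $m^{-1/2}$ for a polytope and $m^{-2/3}$ for the unit ball, where
it is attained by $C^\infty$ rewards. For $d=1$ the error is $O(\log m/m)$, and this is attained
when $g=0$. For the ball and $g=0$ the one-player problem has error $O(\log m/m)$, so the
exponent $2/3$ is caused by the second player.
\end{abstract}

\noindent{\bf Keywords:} Ambiguity, Constrained BSDE, Dynkin game, Penalization, Rate of convergence.

\section{Introduction}

Stopping games go back to E.B.Dynkin \cite{Dy}. J.Cvitani\'c; I.Karatzas \cite{CK} identified
their values with solutions of Backward Stochastic Differential Equations (BSDEs) reflected at two
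barriers. H.Wu \cite{Wu} evaluated the reward by a nonlinear $g$-expectation $\cE^g$ (see also
R.Dumitrescu; M.-C.Quenez; A.Sulem \cite{DQS}), and then by the $g_\Gamma$-expectation
$\cE^{g,\phi}$ of S.Peng \cite{Pe} and S.Peng; M.Xu \cite{PX}. The latter is the cost of
super-hedging when the portfolio must stay in $\Gamma=\{\phi=0\}$.

The constrained game is the following. Given processes $L\le U$, put
$R(\tau,\sigma)=L(\tau)1_{(\tau\le\sigma)}+U(\sigma)1_{(\sigma<\tau)}$ and
\begin{equation}\label{game}
\underline V=\sup_\tau\inf_\sigma\cE^{g,\phi}[R(\tau,\sigma)],\qquad
\overline V=\inf_\sigma\sup_\tau\cE^{g,\phi}[R(\tau,\sigma)],
\end{equation}
where $\tau,\sigma$ are stopping times in $[0,T]$. In \cite{Wu} this game is solved, for bounded
continuous rewards with $L$ increasing, as the limit of the penalized games
\begin{equation}\label{pen}
V^m=\sup_\tau\inf_\sigma\cE^{g_m}[R(\tau,\sigma)],\qquad g_m=g+m\phi .
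\end{equation}
The limit is taken by monotonicity, which gives no speed. We ask how far $V^m$ can be from the
value $V$ of \eqref{game}, and how this depends on the shape of $\Gamma$.

Several neighbouring problems have been studied. For a single constrained BSDE, J.Cvitani\'c;
I.Karatzas; H.M.Soner \cite{CKS} gave the dual formula and B.Bouchard; R.Elie; L.Moreau
\cite{BEM} proved regularity. I.Kharroubi; T.Lim; X.Warin \cite{KLW} proved convergence of
penalized and discretely constrained approximations. By duality, \eqref{game} contains a game
between a singular controller and a stopper. A.Bovo; T.De Angelis; E.Issoglio \cite{BDI} solve such
games by penalization and a priori estimates, assuming that the stopper's payoff obeys the gradient
constraint; we do not assume this. Error bounds are known for the penalization of obstacles
(E.R.Jakobsen \cite{Ja}) and of impulse constraints (C.Reisinger; Y.Zhang \cite{RZ}). Finally,
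the equation of \eqref{pen}, divided by $m$, resembles a vanishing viscosity problem with viscosity
$1/m$. There the classical rate is $m^{-1/2}$ (M.G.Crandall; P.-L.Lions \cite{CL}). It was recently
improved to $\log m/m$ for uniformly convex Hamiltonians by L.-P.Chaintron; S.Daudin \cite{CD} and
M.Cirant; A.Goffi \cite{CG}. These results do not cover \eqref{pen}, whose limit equation is still of
second order and has two obstacles. We know of no earlier rate for \eqref{pen}.

We take $\phi=\mathrm{dist}(\cdot,\Gamma)$ with $\Gamma\subset\R^d$ compact and convex and $0$ in its
interior. The generator $g$ is deterministic and Lipschitz, but need not be convex. The rewards
are bounded Lipschitz functions of $(t,W(t))$. We prove that $V-V^m\le C\eta_m$, where $\eta_m$ is
computed from $\Gamma$ in Definition \ref{def}. For example:
\begin{center}
\begin{tabular}{ll}
constraint set & order of $\eta_m$\\ \hline
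an interval, $d=1$ & $\log m/m$\\
the Euclidean unit ball, $d\ge2$ & $m^{-2/3}$\\
the unit ball of the $q$-norm, $2\le q<\infty$, $d\ge2$ & $m^{-q/(2q-1)}$\\
a body with a segment in its boundary, $d\ge2$ & $m^{-1/2}$
\end{tabular}
\end{center}
Over rewards with a fixed, sufficiently large Lipschitz norm, this order is the best possible. We prove
this for every such $\Gamma$ and $g$ if $d\ge2$, and for $g=0$ if $d=1$.

Here is a heuristic for $d\ge2$. Under $\cE^{g,\phi}$, nature may move the state instantly by any
vector $a$ at the price $\delta(a)$, where $\delta$ is the support function of $\Gamma$. The minimizer
can stop on the way, so nature has to follow a whole path and not only reach its end. Under
$\cE^{g_m}$ nature's speed is at most $m$, and noise acts during the trip. Staying within $\eta$ of the
path takes steering angles of order $1/(m\eta)$, at a price $\rho(1/(m\eta))$, while the deviation
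itself costs $\eta$. The rate balances these two losses. The exponent $2/3$ arises similarly for
Brownian motion forced around a convex obstacle, see P.Hsu \cite{Hs}.

Section 2 gives the framework and four propositions. The three theorems and their proofs are in
Section 3.

\section{BSDE, Constrained BSDE and penalized games}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration
$(\mathcal F_t)$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $g:[0,T]\times\R\times\R^d\to\R$ satisfies $g(t,y,0)=0$ and
$$|g(t,y,z)-g(t',y',z')|\le M\big(|t-t'|(1+|z|)+|y-y'|+|z-z'|\big).$$
\item[(A2)] $\Gamma$ is closed and convex, $\{|z|\le r_0\}\subset\Gamma\subset\{|z|\le r_1\}$ for some
$r_0>0$, and $\phi(z)=\mathrm{dist}(z,\Gamma)$.
\item[(A3)] $L(t)=\ell(t,W(t))$ and $U(t)=u(t,W(t))$, where $-K\le\ell\le u\le K$ and both
functions are $K$-Lipschitz in $t$ and in $x$.
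\end{itemize}
The letter $C$ denotes constants that depend only on $d,T,M,K,\Gamma$. With
$\delta(a)=\max_{z\in\Gamma}a\cdot z$ we have $r_0|a|\le\delta(a)\le r_1|a|$ and
\begin{equation}\label{dual}
m\phi(z)=\max_{|a|\le m}\{a\cdot z-\delta(a)\},\qquad m>0.
\end{equation}

For bounded $\xi$, the number $\cE^{g_m}[\xi]$ is $Y(0)$, where
$$Y(t)=\xi+\int_t^Tg_m(s,Y(s),Z(s))ds-\int_t^TZ(s)\cdot dW(s).$$
If $\xi$ is $\mathcal F_\theta$-measurable for a stopping time $\theta$, then $(Y,Z)=(\xi,0)$ after
$\theta$. The number $\cE^{g,\phi}[\xi]$ is the initial value of the smallest $g$-super-solution with
terminal value $\xi$ and $Z\in\Gamma$. By S.Peng \cite{Pe},
$\cE^{g_m}[\xi]\uparrow\cE^{g,\phi}[\xi]$ as $m\to\infty$. In particular
$V^m\le\underline V\le\overline V$.

\begin{definition}\label{def}
Let $\Theta(e,b)=\delta(e+b)+\delta(e-b)-2\delta(e)$ and
$$\rho(s)=\max\{\Theta(e,b):\ |e|=1,\ |b|\le s\}.$$
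For $m\ge2$, put $\eta_m=\log m/m$ if $d=1$. If $d\ge2$, let $\eta_m$ be the positive solution of
$$\eta=\rho\big(1/(m\eta)\big).$$
\end{definition}

The function $\rho$ is continuous and nondecreasing, and $\rho(s)\le2r_1s$. The next proposition is
classical when $\delta$ is a norm \cite[Section 1.e]{LT}.

\begin{pro}\label{mod}
Let $d\ge2$. For $0<s\le1/2$ and $t\ge0$,
\begin{equation}\label{doubling}
s^2\le C\rho(s),\qquad \rho(t)\le C(1+t^2/s^2)\rho(s).
\end{equation}
Hence $\eta_m$ is well defined and $C^{-1}m^{-2/3}\le\eta_m\le Cm^{-1/2}$.
\end{pro}

\begin{proof}
First, $\rho(1/2)>0$. Otherwise, by homogeneity, $\delta$ would be affine on every line that misses
$0$. By continuity it would be affine on every line, contrary to $\delta(e)+\delta(-e)>0$.

Let $s\le t\le1/2$, $|e|=1$, $|b|\le t$ and $n=\lceil2t/s\rceil\le3t/s$. The points $e+jb/n$, $|j|<n$,
have norm in $[1/2,3/2]$. By homogeneity,
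$$\Theta(e,b)=\sum_{|j|<n}(n-|j|)\,\Theta(e+jb/n,\,b/n)\le\tfrac32n^2\rho(2t/n)\le14(t/s)^2\rho(s).$$
This gives the second inequality for $s\le t\le1/2$, and with $t=1/2$ it gives the first. The case
$t\le s$ is trivial. For $t\ge1/2$ we have $\rho(t)\le4r_1t^2\le C(t/s)^2\rho(s)$. The bounds on
$\eta_m$ follow from $C^{-1}s^2\le\rho(s)\le2r_1s$.
\end{proof}

We write
$$\cA\psi=-\psi_t-\tfrac12\Delta\psi-g(t,\psi,\nabla\psi).$$
The next two propositions bound the values from above and from below.

\begin{pro}\label{ver}
Let $Q\ni(0,0)$ be relatively open in $[0,T]\times\R^d$, and let $\sigma_Q$ be the minimum of $T$ and
the exit time of $(t,W(t))$ from $Q$. Let $\psi$ be continuous, with $\psi$ and its weak derivatives
$\psi_t,\nabla\psi,\nabla^2\psi$ bounded near $\overline Q$. Suppose that $\psi\ge\ell$ in $Q$, that
$\psi\ge u$ on the relative boundary of $Q$, and that $\cA\psi\ge m\phi(\nabla\psi)$ a.e.\ in $Q$. Then
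$\cE^{g_m}[R(\tau,\sigma_Q)]\le\psi(0,0)$ for every $\tau$.
\end{pro}

\begin{proof}
By the It\^o--Krylov formula \cite[Section 2.10]{Kr}, the process $\psi(t,W(t))$ stopped at
$\tau\wedge\sigma_Q$ is a $g_m$-super-solution. Its terminal value is at least $R(\tau,\sigma_Q)$. Apply
the comparison theorem for BSDEs.
\end{proof}

For a bounded predictable $\nu$, let $E^\nu$ be the expectation under the Girsanov measure $P^\nu$
which gives $W$ the drift $\nu$. Part (i) below is the usual duality, see \cite{CKS}.

\begin{pro}\label{gir}
\begin{itemize}
\item[(i)] Let $\xi$ be bounded and $\mathcal F_\theta$-measurable. There is a predictable $\beta$ with
$|\beta|\le M$, equal to $0$ if $g=0$, such that
$$\cE^{g_m}[\xi]=\max_{|\nu|\le m}E^{\nu+\beta}\Big[\xi-\int_0^\theta\delta(\nu(t))dt\Big].$$
\item[(ii)] Let $\gamma:[0,S]\to\R^d$ be a $C^1$ curve with $\gamma(0)=0$ and $|\gamma'|=1$, and put
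$I(r)=\int_0^r\delta(\gamma')$. If $u(0,\gamma(r))\ge I(r)$ for all $r$ and $\ell(0,\gamma(S))\ge I(S)$,
then $\underline V\ge0$.
\end{itemize}
\end{pro}

\begin{proof}
(i) Write $g(t,Y,Z)=\beta\cdot Z$ along the solution. Then use \eqref{dual} and Girsanov's theorem.

(ii) For large $m$ take $\tau=S/m$ and $\nu(t)=m\gamma'(mt)$ on $[0,\tau]$. For any $\sigma$, with
$\theta=\tau\wedge\sigma$, we have $\int_0^\theta\delta(\nu)=I(m\theta)$ and
$$R(\tau,\sigma)\ge I(m\theta)-K\tau-K\sup_{t\le\tau}|W(t)-\gamma(mt)|.$$
Under $P^{\nu+\beta}$ the supremum has mean $O(m^{-1/2})$, uniformly in $\sigma$. Use (i) and let
$m\to\infty$.
\end{proof}

Penalizing the two barriers as well gives a smooth substitute for the value function of \eqref{pen}.

\begin{pro}\label{smooth}
Let $\Lambda=Ke^{MT}$. For every $m$ and $\varepsilon>0$ there is $v\in C^{1,2}([0,T)\times\R^d)$ with
$$|v|\le K,\qquad|\nabla v|\le\Lambda,\qquad v\ge\ell-\varepsilon,\qquad
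\cA v\ge m\phi(\nabla v)\ \text{ on }\{v\le u\},$$
such that the upper and lower values of the game \eqref{pen} are within $e^{MT}\varepsilon$ of $v(0,0)$.
In particular this game has a value.
\end{pro}

\begin{proof}
Consider
$$\cA v=m\phi(\nabla v)+n(\ell-v)^+-n(v-u)^+,\qquad v(T,\cdot)=\ell(T,\cdot).$$
The nonlinearity is Lipschitz in $(v,\nabla v)$ and locally Lipschitz in $(t,x)$. Contraction in
Duhamel's formula and interior Schauder estimates \cite{Fr} give a bounded continuous solution with
bounded gradient, which is $C^{1,2}$ for $t<T$. The comparison principle holds in this class.

Comparison with the constants $\pm K$ gives $|v|\le K$. Comparison with the super-solution
$v(t,x+a)+K|a|e^{M(T-t)}$ gives $|\nabla v|\le\Lambda$. Choose smooth $\ell_1,u_1$ with bounded derivatives
such that $\ell-\ell_1$ and $u_1-u$ take values in $[\varepsilon/2,\varepsilon]$. For large $n$ they are a
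sub-solution and a super-solution, so $\ell-\varepsilon\le v\le u+\varepsilon$.

Let $\tau$ be the first time that $v\le\ell$ along $(t,W(t))$. Up to $\tau$ the process $v(t,W(t))$ is a
$g_m$-sub-solution, and at $\tau\wedge\sigma$ it is at most $R(\tau,\sigma)+\varepsilon$. Hence
$v(0,0)\le\cE^{g_m}[R(\tau,\sigma)]+e^{MT}\varepsilon$ for every $\sigma$. In the same way, if $\sigma$ is
the minimum of $T$ and the first time that $v\ge u$, then
$v(0,0)\ge\cE^{g_m}[R(\tau,\sigma)]-e^{MT}\varepsilon$ for every $\tau$.
\end{proof}

When the doubly reflected BSDE with generator $g_m$ has a solution $X^m$, Theorem 3.1 of \cite{Wu} shows
that $V^m=X^m(0)$. So $(V^m)$ is the sequence used there.

\section{The rate of penalization}

We begin with the upper bound. The proof turns the function $v$ into a super-hedge that obeys the
constraint exactly. Averaging a super-solution to obtain an error bound is an idea of N.V.Krylov
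\cite{Kr2}. Since $g$ is not convex, we average after a Hopf--Cole transformation. Before that we have to
remove $v_t$, which can be of order $m$ near $T$, from the inequality that controls the gradient.

\begin{thm}\label{upper}
Under (A1)--(A3), $\underline V=\overline V=:V$, and for all $m\ge2$
$$0\le V-V^m\le C\eta_m .$$
\end{thm}

\begin{proof}
It is enough to prove $\overline V\le V^m+C\eta_m$ for large $m$. We choose a radius $\eta$ and a Lipschitz
probability density $\chi$ supported in $\{|y|\le\eta\}$ as follows:
\begin{align*}
d\ge2:&\qquad \eta=\eta_m,&&\chi(y)=\text{const}\cdot\big((\eta-|y|)^+\big)^2,\\
d=1:&\qquad \eta=4\eta_m,&&\chi(y)=c_m\big(e^{-m|y|/4}-1/m\big)^+ .
\end{align*}
Here $c_m\sim m/8$. In both cases $\log m/m\le C\eta$. Let $v$ be given by Proposition \ref{smooth} with
$\varepsilon=\eta$.

\medskip\noindent{\it Step 1: removing the time derivative.} Put
$$N=M(2+e^{MT}),\qquad k(t)=2Ke^{N(T-t)},\qquad c=\frac{r_0}{8k(0)},\qquad s_0=\frac{\log m}{cm}.$$
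Then $s_0\le C\eta$, and $\lambda(s)=e^{cms}/m$ increases from $1/m$ to $1$ on $[0,s_0]$. For
$t\le T':=T-2s_0$ define
$$v^s(t,x)=(1-\lambda(s))\,v(t+s,x)+\lambda(s)k(t),\qquad h=\min_{0\le s\le s_0}v^s .$$
The function $h$ is locally Lipschitz, and $\Lambda$-Lipschitz in $x$. Since $v^s(t,x)\ge v(t+s,x)$ and
$h\le v^0$,
\begin{equation}\label{hb}
\ell-C\eta\le h\le v+C/m .
\end{equation}
In particular $h<2K\le v^{s_0}$, so the minimum is never attained at $s_0$.

Let $O=\{h<u-Ks_0\}$. Fix $(t,x)\in O$ and a minimizer $s$, and write $\lambda=\lambda(s)$. We have
$v(t+s,x)\le h(t,x)<u(t+s,x)$, so $\cA v\ge m\phi(\nabla v)$ at $(t+s,x)$. We draw two consequences.

First, since $\phi\ge0$, (A1) and the choice of $N$ give
\begin{equation}\label{p1}
\cA v^s(t,x)\ge\lambda\big(Nk-M(k+K)-2M\Lambda\big)-M(1+\Lambda)s_0\ge-C\eta .
\end{equation}
Second, $s<s_0$ implies $\partial_sv^s\ge0$, and so
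$$2(1-\lambda)v_t(t+s,x)\ge-2cm\lambda(k+K)\ge-m\lambda r_0/2 .$$
Let $1/2\le|a|\le2$. By \eqref{dual}, at $(t+s,x)$ we have
$-\Delta v\ge2v_t-2M\Lambda+m(a\cdot\nabla v-\delta(a))$. Multiplying by $1-\lambda$, we get at $(t,x)$
$$-\Delta v^s\ge m\big(a\cdot\nabla v^s-\delta(a)\big)+m\lambda\big(\delta(a)-r_0/2\big)-2M\Lambda .$$
The middle term is nonnegative. Therefore
\begin{equation}\label{p2}
-\Delta v^s(t,x)\ge mH(\nabla v^s(t,x))-C,\qquad
H(z):=\max_{1/2\le|a|\le2}\{a\cdot z-\delta(a)\}.
\end{equation}

We transfer these inequalities to $h$. For a.e.\ $t$, the function $h$ is differentiable at $(t,x)$ for
a.e.\ $x$. Fix such a $t$ until the end of Step 3. At a point of differentiability, $h$ and a minimizing
$v^s$ have the same value and the same first derivatives. If $\Delta_r$ is the centred difference
Laplacian of step $r$, then at this point $\Delta_rh\le\Delta_rv^s\le\Delta v^s+o(1)$ as $r\to0$,
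uniformly for $x$ in compact sets. Insert this in \eqref{p1} and \eqref{p2}, multiply by a test function,
sum by parts and let $r\to0$. For every Lipschitz $\mu\ge0$ with compact support in
$O_t=\{y:(t,y)\in O\}$ we obtain
\begin{align}
\tfrac12\int\nabla h\cdot\nabla\mu\,dy&\ge\int\big(h_t+g(t,h,\nabla h)-C\eta\big)\mu\,dy,\label{w1}\\
\int\nabla h\cdot\nabla\mu\,dy&\ge\int\big(mH(\nabla h)-C\big)\mu\,dy.\label{w2}
\end{align}

\medskip\noindent{\it Step 2: averaging in space.} Define
$$w(t,x)=-\eta\log\int e^{-h(t,y)/\eta}\chi(x-y)\,dy,\qquad
\mu(y)=e^{(w(t,x)-h(t,y))/\eta}\chi(x-y).$$
The integral is a convolution of two Lipschitz functions, so $\nabla^2w$ is bounded. Also $w$ is locally
Lipschitz in $t$, and $|w-h|\le\Lambda\eta$. The function $\mu$ is a probability density with
$\mu(y)\le e^{2\Lambda}\chi(x-y)$. Write $\av{\cdot}$ for the mean with respect to $\mu$, and put
$$b=\frac{\nabla_y\mu}{m\mu}\quad\text{on }\{\mu>0\},\qquad S^2=\av{|\nabla h-\nabla w|^2}.$$
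Then $\av b=0$, $w_t=\av{h_t}$ and $\nabla w=\av{\nabla h}$. We take the divergence in $x$ of the last
identity and use $\nabla_x\mu=-\nabla_y\mu+\mu(\nabla w-\nabla h)/\eta$. This gives
\begin{equation}\label{lap}
-\Delta w=m\av{b\cdot\nabla h}+S^2/\eta .
\end{equation}
There is a constant $C_1$ such that $\mu$ is supported in $O_t$ whenever
\begin{equation}\label{reg}
w(t,x)<u(t,x)-C_1\eta .
\end{equation}
At such a point, \eqref{w1} and \eqref{lap} give
\begin{equation}\label{sup}
\cA w\ge\av{g(t,h,\nabla h)}-g(t,w,\nabla w)+\frac{S^2}{2\eta}-C\eta
\ge\frac{S^2}{2\eta}-MS-C\eta\ge-C\eta .
\end{equation}

\medskip\noindent{\it Step 3: the gradient of $w$.} We show that \eqref{reg} also implies
\begin{equation}\label{grad}
\phi(\nabla w(t,x))\le C\eta .
\end{equation}
Fix a unit vector $e$. In the definition of $H$ take $a=e+\bar b$, where $\bar b$ is the projection of $b$
on the ball of radius $1/2$. Since $|b-\bar b|=(|b|-1/2)^+$,
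$$H(\nabla h)\ge(e+b)\cdot\nabla h-\delta(e+b)-(\Lambda+r_1)(|b|-1/2)^+ .$$
On the other hand, \eqref{w2} says that $\av{H(\nabla h)}\le\av{b\cdot\nabla h}+C/m$. When we combine the
two, the terms $\av{b\cdot\nabla h}$ cancel:
$$e\cdot\nabla w\le\av{\delta(e+b)}+C\av{(|b|-1/2)^+}+C/m .$$
By Jensen's inequality $\av{\delta(e-b)}\ge\delta(e)$, so
$\av{\delta(e+b)}\le\delta(e)+\av{\rho(|b|)}$. Maximizing over $e$ and using \eqref{dual}, we find
\begin{equation}\label{key}
\phi(\nabla w)\le\av{\rho(|b|)}+C\av{(|b|-1/2)^+}+C/m .
\end{equation}
Moreover $|b|\le\Lambda/(m\eta)+|\nabla\chi|/(m\chi)$, with $\chi$ evaluated at $x-y$.

Let $d\ge2$ and $r=1/(m\eta)$, which is at most $1/2$ for large $m$. Since
$\int_{\{\chi>0\}}|\nabla\chi|^2/\chi\le C\eta^{-2}$, we have $\av{|b|^2}\le Cr^2$. Now use
$(|b|-1/2)^+\le|b|^2$ and \eqref{doubling}. Both means in \eqref{key} are at most $C\rho(r)=C\eta$.

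Let $d=1$. Then $\rho(r)\le2r_1(r-1)^+$ for all $r$. For large $m$ we have $\Lambda/(m\eta)\le1/4$, and
$|\chi'|/m-\chi/4=c_m/(4m)\in(0,1/4]$ a.e.\ on $(-\eta,\eta)$. So both means in \eqref{key} are at most
$$C\int_{-\eta}^{\eta}\big(|\chi'|/m-\chi/4\big)dy\le C\eta .$$
This proves \eqref{grad}.

\medskip\noindent{\it Step 4: the super-hedge.} We return to the horizon $T$ by Brownian scaling. Let
$\alpha=\sqrt{T'/T}$, so that $1-\alpha^2\le C\eta$, and put $\tilde w(t,x)=w(\alpha^2t,\alpha x)$. Then
$|\tilde w|\le3K$ and $|\nabla\tilde w|\le\Lambda$. Let $\Xi(x)=\sqrt{1+|x|^2}$. The scaling changes $\ell$
and $u$ by at most $C\eta\,\Xi$. By \eqref{hb}, \eqref{sup}, \eqref{grad} and (A1), there is a constant $C_2$
such that $\tilde w\ge\ell-C_2\eta\,\Xi$ everywhere and
\begin{equation}\label{tw}
\cA\tilde w\ge-C_2\eta,\qquad\phi(\nabla\tilde w)\le C_2\eta\qquad
\text{a.e.\ on }\{\tilde w<u-C_2\eta\,\Xi\}.
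\end{equation}
Put $N'=2M+d+1$, $\kappa=C_2(1+e^{N'T})\eta/r_0$, and
$$\psi=(1-\kappa)\tilde w+p,\qquad p(t,x)=\eta e^{N'(T-t)}\big(C_2\Xi(x)+C_3\big),$$
where the constant $C_3$ is defined by $C_3\eta=3K\kappa+M(3K+2\Lambda)\kappa+C_2\eta$.

Then $\psi\ge\tilde w+C_2\eta\,\Xi\ge\ell$. The set $Q=\{\psi<u\}$ is bounded, and \eqref{tw} holds a.e.\ on
it. By the choice of $\kappa$, a.e.\ on $Q$,
$$\nabla\psi\in(1-\kappa)\Gamma+\{|z|\le\kappa r_0\}\subset\Gamma .$$
Since $|\nabla\Xi|\le\Xi$ and $\Delta\Xi\le d\,\Xi$, we have
$-p_t-\frac12\Delta p-Mp-M|\nabla p|\ge p\ge C_3\eta$. Hence, a.e.\ on $Q$,
$$\cA\psi\ge-C_2\eta-M(3K+2\Lambda)\kappa+C_3\eta\ge0 .$$
If $(0,0)\in Q$, Proposition \ref{ver} now applies with every penalty parameter and with the same
$\sigma_Q$. It follows that $\overline V\le\psi(0,0)$. If $(0,0)\notin Q$, the choice $\sigma=0$ gives the
same inequality. Finally,
$$\psi(0,0)\le h(0,0)+C\eta\le v(0,0)+C\eta\le V^m+C\eta .\qedhere$$
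\end{proof}

Next we show that the bound is attained.

\begin{thm}\label{lower}
Assume (A1) and (A2). There are $K_0,m_0,c_0>0$, depending only on $d,T,M,\Gamma$, such that the following
hold with rewards satisfying (A3) for $K=K_0$.
\begin{itemize}
\item[(i)] If $d\ge2$, then for each $m\ge m_0$ there are rewards with $V-V^m\ge\eta_m/16$.
\item[(ii)] If $d\ge2$ and $\Gamma$ is the Euclidean unit ball, there is one pair $\ell,u\in C^\infty$ with
$V-V^m\ge c_0m^{-2/3}$ for all $m\ge m_0$.
\item[(iii)] If $d=1$ and $g=0$, there is one pair of rewards with $V-V^m\ge c_0\log m/m$ for all
$m\ge m_0$.
\end{itemize}
\end{thm}

\begin{proof}
In each case we show that $V\ge0$, and we bound $V^m$ from above by Proposition \ref{ver}.

\medskip\noindent(i) {\it A straight corridor.} Given a unit vector $e$, write $x_1=x\cdot e$ and
$x^\perp=x-x_1e$. Let
\begin{equation}\label{corr}
u=\delta(e)x_1-x_1^--(2r_1+1)|x^\perp|-M(r_1+1)t,\qquad\ell=u-(1-x_1)^+,
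\end{equation}
both truncated at $\pm K_0$. For large $K_0$, (A3) holds and the truncation has no effect on
$\{|x|\le2\}$. Proposition \ref{gir}(ii), applied to the segment from $0$ to $e$, gives $V\ge0$.

We claim that in this game $V^m\le-\eta/16$ whenever $\eta>0$ and $b$ satisfy
\begin{equation}\label{cond}
\Theta(e,b)\ge\eta,\qquad|b|\le s:=\frac1{m\eta}\le\frac1{2+2r_1}.
\end{equation}
This proves (i): take $\eta=\eta_m$ and a pair $(e,b)$ at which $\rho(s)$ is attained.

Choose points $\bar z\pm\zeta\in\Gamma$ with $(\bar z\pm\zeta)\cdot(e\pm b)=\delta(e\pm b)$, and let
$\alpha=\delta(e)-\bar z\cdot e$. Both points lie in $\Gamma$, so $|\zeta\cdot e|\le\alpha$. Also
$\Theta(e,b)=2\zeta\cdot b-2\alpha$, so $2\alpha+\eta\le2s|\zeta|\le1$. It follows that
\begin{equation}\label{chord}
|\zeta^\perp|\ge|\zeta|-\alpha\ge|\zeta|/2\ge m\eta(2\alpha+\eta)/4 .
\end{equation}
Let $\epsilon=\eta/16$, $Q=[0,T]\times\{|x_1|<1,\ |x^\perp|<2\epsilon\}$ and
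$$\psi=\bar z\cdot x+\alpha x_1-\epsilon(1-x_1)
-\frac{(\zeta^\perp\cdot x)^2}{4\epsilon|\zeta^\perp|}-M(r_1+1)t .$$
In $Q$ the number $\kappa=\zeta^\perp\cdot x/(2\epsilon|\zeta^\perp|)$ lies in $[-1,1]$, and
$$\nabla\psi=(\bar z-\kappa\zeta)+(\alpha+\epsilon+\kappa\,\zeta\cdot e)\,e .$$
Since $\bar z-\kappa\zeta\in\Gamma$, we get $\phi(\nabla\psi)\le2\alpha+\eta$ and $|\nabla\psi|\le r_1+1$.
By \eqref{chord},
$$\cA\psi\ge-\tfrac12\Delta\psi=4|\zeta^\perp|/\eta\ge m\phi(\nabla\psi).$$
On $\overline Q$ we have $\psi-u\ge-\epsilon(1-x_1)+x_1^-+|x^\perp|$. So $\psi\ge\ell$ there, and
$\psi\ge u$ when $|x_1|=1$ or $|x^\perp|=2\epsilon$. Therefore $V^m\le\psi(0,0)=-\epsilon$.

\medskip\noindent(ii) {\it A circular arc.} Let $(1+y,\vartheta)$ be the polar coordinates of
$(x_1+1,x_2)$, where $x_1,x_2$ are the first two coordinates of $x$, and put $j=1-\vartheta$. Fix a smooth
$\omega\ge0$ with $\omega=0$ on $[0,\infty)$ and $\omega(-1)=2$. On
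$\{-1/2\le y\le1,\ |\vartheta|\le1\}$ let
$$u=\vartheta+jy-4y^2-\omega(\vartheta)-(2M+1)t,\qquad\ell=u-j^2 .$$
Extend both functions by multiplying these formulas by the same smooth cutoff. Proposition \ref{gir}(ii),
applied to the arc $y=0$, $0\le\vartheta\le1$, gives $V\ge0$.

Let $\epsilon=(200m)^{-2/3}$, $Q=[0,T]\times\{-\epsilon<y<1,\ |\vartheta|<1\}$ and
$$\psi=\vartheta-\epsilon j+\epsilon^2+f(y)-(2M+1)t,\qquad
f(y)=\sqrt\epsilon\int_{-\epsilon}^y\big((3-r/\epsilon)^+\big)^2dr .$$
On $\overline Q$ we have $\psi-u\ge\epsilon^2-j(\epsilon+y)+4y^2+\omega(\vartheta)$, which is nonnegative on
each of the four sides. Also $\psi-\ell\ge\epsilon^2-\epsilon j+\frac{15}{16}j^2\ge0$. Next,
$$|\nabla\psi|^2=\frac{(1+\epsilon)^2}{(1+y)^2}+f'^2,\qquad\Delta\psi=f''+\frac{f'}{1+y},\qquad
0\le f'\le16\sqrt\epsilon .$$
For large $m$ this gives $|\nabla\psi|\le1+200\epsilon\le2$ and $\cA\psi\ge-f''/2\ge0$.

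If $y\ge2\epsilon$, then $f'^2\le\epsilon$ and $(1+\epsilon)^2/(1+y)^2\le1-\epsilon$, so
$\phi(\nabla\psi)=0$. If $y\le2\epsilon$, then
$-f''/2\ge\epsilon^{-1/2}=200m\epsilon\ge m\phi(\nabla\psi)$. Hence
$$V^m\le\psi(0,0)\le-\epsilon+\epsilon^2+16\epsilon^{3/2}\le-\epsilon/2 .$$

\medskip\noindent(iii) {\it A reflecting wall.} Here nature reflects the state at the edge of the
minimizer's stopping region, as it does for barrier options in U.Schmock; S.E.Shreve; U.Wystup \cite{SSW}.
Let $k=\max\Gamma$, $x_0=\min(1,k/4,\sqrt T/2)$ and $F(t,x)=t+kx-x^2$, so that $\cA F=0$. For
$-1\le x\le x_0$ let
$$u=F-x^-,\qquad\ell=u-(T-t)(x_0-x),$$
and extend both functions as constants in $x$ on either side.

Let $\tau$ be the minimum of $T$ and the exit time of $W$ from $(-1,x_0)$, and let $\nu=m1_{(W<0)}$. For any
$\sigma$, with $\theta=\tau\wedge\sigma$, we have
$R(\tau,\sigma)\ge F(\theta,W(\theta))-(1+2T)W(\theta)^-$. It\^o's formula gives
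$E^\nu[F(\theta,W(\theta))-\int_0^\theta\delta(\nu)]\ge0$ and
$$E^\nu\big[(W(\theta)^-)^2\big]\le E^\nu\int_0^\theta1_{(W<0)}dt=\frac{E^\nu[W(\theta)]}m\le\frac1m .$$
By Proposition \ref{gir}(i), letting $m\to\infty$, we get $V\ge0$.

Let $G=-(T-t)(x_0-x)+2x_0(x_0^2-x^2)$, and let $C_0\ge1$ bound $|G|$ and $|G_x|$ on $[0,T]\times[-1,1]$.
Put $a=\log m/(12m)$, with $m$ so large that $a\le x_0$. On $Q=[0,T]\times(-a,x_0)$ consider
$$\psi=F+\frac a{C_0}G+f,\qquad f(x)=\frac{2a}m\big(e^{6ma}-e^{3m(a-x)}\big)\ge0 .$$
Then $\psi\ge\ell$ in $Q$, and $\psi\ge u$ at $x=-a$ and at $x=x_0$. We have
$0\le\psi_x\le k+a-2x+f'$, so $\phi(\psi_x)\le f'+3a1_{(x\le a)}$. Since
$G_t+\frac12G_{xx}=-x-x_0\le0$,
$$\cA\psi\ge-\tfrac12f''=mf'+3ma\,e^{3m(a-x)}\ge m\phi(\psi_x).$$
Hence $V^m\le\psi(0,0)\le-a\big(Tx_0/(2C_0)-2m^{-1/2}\big)$, which proves (iii).
\end{proof}

If $u\equiv K$, the minimizer loses nothing by choosing $\sigma=T$, and the game becomes an optimal stopping
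problem. The last theorem shows that the exponent $2/3$ then disappears. Its proof uses the face-lift of
M.Broadie; J.Cvitani\'c; H.M.Soner \cite{BCS}.

\begin{thm}\label{one}
Assume (A2) and (A3), with $g=0$ and $u\equiv K$. If $\rho(s)=O(s^2)$ as $s\to0$, as is the case for the
Euclidean ball, then $V-V^m\le C\log m/m$ for all $m\ge2$.
\end{thm}

\begin{proof}
Let $\hat\ell(t,x)=\max_a\{\ell(t,x+a)-\delta(a)\}$. This function is bounded and Lipschitz, and there is a
Borel maximizer with $|a|\le a_0:=2K/r_0$. Put $J=\sup_\tau E[\hat\ell(\tau,W(\tau))]$.

For bounded $\nu$ write $W=B+\int\nu$. Since $\delta$ is sublinear,
$$E^\nu\Big[L(\tau)-\int_0^\tau\delta(\nu)\Big]\le E^\nu[\hat\ell(\tau,B(\tau))]\le J .$$
The last step holds because the value function of the problem $J$ is a supermartingale along any
$(\mathcal F_t)$-Brownian motion. By Proposition \ref{gir}(i), $V\le J$.

Now let $m$ be large. Brownian scaling by the factor $(1-2a_0/(mT))^{1/2}$ shows that some stopping time
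$\tau\le T-2a_0/m$ has $E[\hat\ell(\tau,W(\tau))]\ge J-C/m$. Take $\nu=0$ until $\tau$, and let $a=|a|e$ be
the maximizer at $(\tau,W(\tau))$. If $a=0$ we stop at $\tau$. Otherwise we stop at $\tau'=\tau+2|a|/m$ and
steer as follows.

Let $n=\lceil\log_2m\rceil$. Cut $(\tau,\tau']$ into consecutive intervals $I_1,\dots,I_{n+1}$ of lengths
$h_i=2^{1-i}|a|/m$ for $i\le n$, and $h_{n+1}=h_n$. Let $\xi_i$ be the increment of $B=W-\int\nu$ over $I_i$.
On $I_i$ take $\nu=\frac m2(e+b_i)$, where $b_1=0$ and
$$b_{i+1}=-\frac{2\xi_i}{mh_{i+1}}\,1_{(2|\xi_i|\le mh_{i+1})}.$$
This defines recursively a predictable $\nu$ with $|\nu|\le m$. Write $\hat E$ for
$E^\nu[\,\cdot\,|\mathcal F_\tau]$. Under $\hat E$ the vector $\xi_i$ is centred Gaussian with covariance
$h_i\,\mathrm{Id}$. So $b_i$ is symmetric and $\hat E|b_i|^2\le8d/(m^2h_i)$. Therefore
$$\hat E\int_\tau^{\tau'}\delta(\nu)
\le\sum_{i=1}^{n+1}\frac{mh_i}2\Big(\delta(e)+\tfrac12\hat E\rho(|b_i|)\Big)\le\delta(a)+\frac{Cn}m .$$
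Furthermore,
$$W(\tau')-W(\tau)-a=\xi_{n+1}+\sum_{i=1}^n\xi_i1_{(2|\xi_i|>mh_{i+1})}.$$
The norm of the $i$-th term of the sum has mean at most $2dh_i/(mh_{i+1})\le4d/m$, and
$\hat E|\xi_{n+1}|\le\sqrt{dh_n}\le C/m$. By (A3) and Proposition \ref{gir}(i),
$$V^m\ge\cE^{g_m}[L(\tau')]\ge E[\hat\ell(\tau,W(\tau))]-Cn/m\ge V-C\log m/m .\qedhere$$
\end{proof}

\begin{remark}
Let $d\ge2$. If $\Gamma$ is the unit ball of the $q$-norm with $2\le q<\infty$, then $\delta$ is the $p$-norm
with $p=q/(q-1)$, and $\rho(s)\asymp s^p$ for small $s$ \cite[Section 1.e]{LT}. Thus
$\eta_m\asymp m^{-q/(2q-1)}$. If the boundary of $\Gamma$ contains a segment, then $\rho(s)\asymp s$ and
$\eta_m\asymp m^{-1/2}$. In both cases one fixed $e$ realizes the order of $\rho$: a coordinate vector in the
first case, and an outer normal at the midpoint of the segment in the second. By \eqref{cond}, the single game
\eqref{corr} then has error of order $\eta_m$ for all large $m$.

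If $\Gamma$ is strictly convex, then $\delta$ is $C^1$ away from $0$ and $\rho(s)=o(s)$. So the worst-case error
is $o(m^{-1/2})$ exactly when $\Gamma$ is strictly convex.
\end{remark}

\begin{remark}
The distance may be replaced by any Lipschitz constraint function that lies between two positive multiples of
it. Indeed, by comparison the new penalized value lies between $V^{\alpha m}$ and $V^{m/\alpha}$ for some
$\alpha>0$. Also $\eta_{\alpha m}\asymp\eta_m$, because for large $m$ the number $\eta_m$ decreases and
$m\eta_m$ increases.
\end{remark}

\begin{remark}
The origin has to be an interior point of $\Gamma$. If it is a boundary point, then $\delta(e)=0$ for some unit
vector $e$. Take $u\equiv0$ and $\ell=-\min(1,(n-x\cdot e)^+)$. Proposition \ref{gir} does not use $r_0>0$, and
it gives $V=0$ for every $n$. For fixed $m$, however, $V^m\to-1$ as $n\to\infty$. So no rate holds uniformly
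over the rewards in (A3).
\end{remark}

\end{document}
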